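# Over large random knowledge bases, narrow causal transformers need one layer per hop to answer entity-last questions

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers that answer $k$-hop questions from facts in their weights resolve the hops layer by layer. Yao et al. (2025) proved that linear depth is necessary when attention ignores the queried entity, and asked whether this assumption can be removed. We remove it for random knowledge bases with a large vocabulary, and find the exact tradeoff between depth and width.

Consider a question that names $k$ relations, each with $m$ tokens from a vocabulary $\mathcal R$, and ends with the entity. A causal transformer with $L\le k$ layers, $H$ heads of dimension $d$, precision $p$ and unrestricted MLPs can be almost always correct only if
$$Hdp\ \ge\ (1-o(1))\bigl(1+m(k/L-1)\bigr)\log|\mathcal R| .$$
Here the entity and relation vocabularies grow together, while the prompt length, $H$ and $p$ stay fixed. A construction attains the bound whenever $L$ divides $k$.

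The prompt may also grow. For softmax attention with a limited number of heads, this needs an exponentially large vocabulary, and it gives a depth bound linear in the prompt length. For a fixed number of hops and hard-attention heads, a polynomial vocabulary suffices. For large vocabularies and long relation names, we also find the exact number of chain-of-thought tokens that a narrow model needs.

## 1 Introduction

A language model can know who mentors Ada and who employs that mentor, and still fail to name the employer of Ada's mentor in one forward pass. Models that succeed tend to recover the intermediate entities in order, in successive layers (Biran et al., 2024; Yao et al., 2025). *Is this just the solution that training finds, or does the architecture leave no faster one?*

Yao et al. (2025) gave a partial answer. They showed that some relations require $L\ge k/(8pdH)$ layers, provided that the attention pattern is the same for every queried entity. This excludes the main ability of attention, which is to choose what to read. Without such an assumption, the unconditional bound of Chen et al. (2024) concerns a different task and reaches about $\log\log n$ layers on prompts of length $n$.

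We allow attention to depend on the entity and put no limit on the MLPs. In exchange, we take a random knowledge base with a large vocabulary. The number of bits in a relation token must dominate an explicit overhead, which consists mainly of the bits needed to describe the attention patterns at the final positions. As in Yao et al., the model is causal and has finite precision, and the entity follows the relations. Within this setting we answer three questions.

- *Can query-dependent attention avoid linear depth?* It cannot. For one-token relations, depth times width must be proportional to $k\log|\mathcal R|$. When the entity is the last token, the leading constant is optimal (Section 4).

- *Does each hop need its own layer?* It does, unless the model is wide. With $m$-token relations, $k$ layers suffice at the width of a single token. Removing one layer multiplies the required width by more than $m/k$. Thus a model can be wide enough to read many tokens per layer and still be unable to save a layer (Section 5).

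- *What can replace the missing layers?* For long relation names, a narrow $L$-layer model needs exactly $\lceil k/L\rceil-1$ generated tokens. No fixed number of filler tokens can replace even one of them for all $m$ (Section 6).

All three answers follow from one inequality. It says that, in this setting, arbitrary processing of the prompt and soft mixing of its tokens are asymptotically no better than fetching the raw tokens.

## 2 Related work

**Depth lower bounds.** Peng et al. (2024) showed that one layer cannot compose functions efficiently. Merrill and Sabharwal (2023) and Sanford et al. (2024) obtained multi-layer limitations under complexity conjectures. Chen et al. (2024) proved unconditionally that $L$ causal layers need $Hdp>n^{2^{-4L}}$ for a composition task given in context. Their theorem uses a polynomial vocabulary, and ours does not subsume it. Ours reaches depth linear in $n$ and has a matching construction.

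For facts stored in weights, Ravfogel et al. (2026) give $k$-layer constructions and a lower bound on parameters and embedding size. Amiri et al. (2025) bound chain-of-thought length under hard attention, and Schnabel et al. (2025) study models whose attention retrieves boundedly many tokens. We know of no earlier unconditional linear depth bound for $k$-hop reasoning that allows query-dependent softmax attention. Our split of the prompt into a prefix and a suffix is that of Yao et al. (2025).

**Pointer chasing and data structures.** Round lower bounds for pointer chasing go back to Nisan and Wigderson (1993) and earlier. For algorithms that read raw entries of tables of size $m$, each round removed costs exactly $m-1$ further reads (Huseynzade, 2025). We obtain the same expression for transformers.

Our multi-token task is close to the Line function of Chung et al. (2020). Their machines make a limited number of queries to a random oracle, whereas our MLPs may depend arbitrarily on all the facts.

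Two ingredients of our proof have known antecedents. Enumerating the short messages of a player with a long input is standard in asymmetric communication, and gives linear cell-probe bounds for polynomial evaluation over huge fields (Miltersen, 1995; Miltersen et al., 1998). Separating a few exposed coordinates from the remaining unpredictable ones follows Unruh (2007) and Göös et al. (2017). Mao et al. (2024) use such a separation to bound the probability that a pointer-chasing protocol skips a round. The additional difficulty here is that an attention pattern depends jointly on both players' inputs, so transcripts do not define rectangles.

## 3 Task and model

Logarithms are base 2, and $[k]=\{1,\dots,k\}$.

### 3.1 Task description

**Facts.** We use a layered random knowledge base, in the style of Yao et al. (2025). There are disjoint sets $\mathcal E_0,\dots,\mathcal E_k$ of $N$ entities each, and a set $\mathcal R$ of relation tokens with $2\le|\mathcal R|\le N$. For every $j\in[k]$, $z\in\mathcal E_{j-1}$ and $r\in\mathcal R$, the fact $r(z)\in\mathcal E_j$ is drawn uniformly and independently. We call these the facts of hop $j$.

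**Questions.** Let $m$ divide $N$. Every entity has a fixed type in $[m]$, and each $\mathcal E_j$ contains $N/m$ entities of each type. A hop is named by $m$ relation tokens, one for each type. An example with $m=2$ is *the advisor (of a student) or manager (of an employee)*.

A question consists of an array $x\in\mathcal R^{[k]\times[m]}$ and an entity $e\in\mathcal E_0$. We call the elements of $[k]\times[m]$ *slots*. The path of the question is
$$e_0=e,\qquad u_j=(j,\operatorname{type}(e_{j-1})),\qquad e_j=x_{u_j}(e_{j-1}),$$
and its answer is $e_k$. For $m=1$ this is the usual query $r_k(\cdots r_1(e))$.

**Prompts.** The *prefix* contains the $km$ tokens of $x$ in any fixed order, possibly with template words. The *suffix* has $T$ tokens: the entity $e$, followed by $T-1$ fixed tokens. The total length is $n$. *Accuracy* is the probability of a correct answer for uniform $(x,e)$.

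### 3.2 Model

An *architecture* specifies $L$, $H$, $d$, a set $\mathbb F\subset\mathbb R$ of $2^p$ numbers containing $0$, and an attention rule. We call $w=Hdp$ its *width*.

In each layer and head, position $i$ computes vectors $\mathbf q_i,\mathbf k_i,\mathbf v_i\in\mathbb F^d$ from its state. The attention rule maps $(\mathbf q_i,\mathbf k_1,\dots,\mathbf k_i)$ to a *pattern* of weights $(\alpha_1,\dots,\alpha_i)$. The head outputs $\sum_{j\le i}\alpha_j\mathbf v_j$, accumulated from left to right and rounded to $\mathbb F^d$ after each addition (compare Li et al., 2024). Appendix A.6 treats exact attention weights with a single final rounding.

Each position then updates its state from its previous state and its $H$ head outputs. The answer is read from the last state at the last position.

The embeddings, the query, key and value maps, the updates and the readout are **arbitrary functions that may depend on the whole knowledge base**. States may have any size. Only the architecture is fixed before the facts are drawn. This covers dot-product softmax, with or without rotary embeddings, under any training procedure.

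Let $b\ge1$ be such that the rule has at most $2^b$ possible patterns for each layer, head and position. Any rule with $p$-bit weights admits $b=np$. Hard attention, which selects one position, admits $b=\log n$.

## 4 Depth must grow linearly, even when attention depends on the entity

### 4.1 Results

Define the overhead
$$\Delta=TLHb+k\log(4m\log N)+\log(ndp).$$
It depends only logarithmically on the head dimension.

**Theorem 4.1** (proof in Appendix A). *Fix an architecture as in Section 3.2 with $L\le k$. With probability at least $1-1/N$ over the facts, every transformer with this architecture satisfies*
$$\text{accuracy}\ \le\ \frac{TLw}{\bigl(L+m(k-L)\bigr)\log|\mathcal R|}+\frac{26\,\Delta}{\log|\mathcal R|}.\tag{1}$$

The numerator $TLw$ counts the bits that attention delivers to the suffix. The denominator is the cost of a simple strategy: fetch the one relevant token for $L$ of the hops, and all $m$ tokens for each remaining hop.

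For the converse, say that an architecture *can select* if the following holds for some $\beta>0$ with $\pm1,\pm\beta\in\mathbb F$. Whenever one score $\langle\mathbf q_i,\mathbf k_j\rangle$ exceeds all others by at least $2\beta$, the pattern is $1$ at $j$ and $0$ elsewhere. Hard attention can select with $p=2$. Softmax rounded to a fixed-point format can select with $p=O(\log n)$.

**Theorem 4.2.** *Let $T=1$ and $c\in[k]$. Suppose the architecture can select and has*
$$L=\lceil k/c\rceil,\qquad H=1+m(c-1),\qquad d=\max\bigl\{\lceil\log|\mathcal R|/p\rceil,\ \lceil\log n\rceil\bigr\}.$$
*Then, for every knowledge base, some transformer with this architecture answers all questions. Its states have $O(\log N+\log n)$ bits.*

In the corollaries we take $|\mathcal R|=N$ and a constant $\theta\in(0,1]$. Each lower bound holds with probability at least $1-1/N$ for each architecture.

**Corollary 4.3.** *Fix $k,m,n,T,H,p$ and $L\le k$, use $p$-bit attention weights, and let $N\to\infty$ with $d$ arbitrary. Accuracy $\theta$ requires*
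$$Tw\ \ge\ (\theta-o(1))\bigl(1+m(k/L-1)\bigr)\log N .$$
*If $T=1$, $\theta=1$ and $L$ divides $k$, the architecture of Theorem 4.2 attains this bound up to a factor $1+o(1)$.*

The prompt analysed by Yao et al. has $m=1$ and $T=4$. In this limit, a correct model for that prompt needs
$$L\ \ge\ (1-o(1))\,\frac{k\log|\mathcal R|}{4pdH},$$
however its attention depends on the entity.

### 4.2 Why does attention not help?

The usual communication argument gives the prefix to Alice and the suffix to Bob, and lets Bob send his query vectors to Alice. It proves nothing here. A query vector can encode $e$, and Alice can then reply with the answer.

We instead send queries and keys to a *referee* who does not know the facts. The referee announces the attention pattern, and Alice returns the corresponding mixture of her values. Queries and keys may be long, but the pattern is short compared with a token.

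The proof then has three steps. First, $W$ bits of replies make only about $W/\log|\mathcal R|$ tokens of $x$ predictable. We call their slots *exposed*. Second, once the path uses a slot that was unexposed at the start of a layer, its continuation is nearly uncorrelated with that layer's pattern. This step uses the referee's ignorance of the facts. Third, gaining an extra hop in that layer therefore requires the next slot to be exposed by chance. Making this happen with probability $q$ costs about $qm$ exposed slots.

## 5 A single missing layer can cost a large part of the prompt

For $m=1$, doubling the width halves the depth. For large $m$, extra width is of little use until it reaches about $m/k$ tokens. Let $S=km\log N$ be the number of bits in all the relation tokens. By Theorem 4.2, width about $S$ suffices with one layer when $N$ is large.

**Corollary 5.1 (softmax, exponential vocabulary).** *Let $T=1$ and $n=km+1\to\infty$, where $k\ge2$ and $m\ge1$ may vary arbitrarily. Let $n^4\le\log N\le2n^4$.*

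1. *A softmax transformer with $k$ layers, one head, $p=O(\log n)$ and $w=(1+o(1))\log N$ answers all questions.*
2. *A transformer with $L<k$ layers, $p$-bit attention weights, $Hp\le n$ and accuracy $\theta$ has*
$$w\ \ge\ (\theta-o(1))\Bigl(1+\frac{m(k-L)}{L}\Bigr)\log N\ \ge\ (\theta-o(1))\,\frac{S}{k^2}.$$

**Depth can be linear in the prompt length.** Take $m=1$ in Corollary 5.1. Any such model of width $O(\log N)$ needs $\Omega(n)$ layers for constant accuracy.

**Every layer matters, also at polynomial depth.** Take $m=k^2$, so that $k\approx n^{1/3}$. Going from $k$ layers to $k-1$ multiplies the required width by $\Omega(n^{1/3})$.

**For fixed $k$, the penalty is as large as possible.** With $k-1$ layers the width must be $\Omega(S)$. Up to a constant factor, this is no better than one layer.

Hard attention has fewer patterns, so the same penalty appears with a polynomial vocabulary.

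**Corollary 5.2 (hard attention, polynomial vocabulary).** *Fix $k\ge2$, $H$ and $\theta$. There is an integer $C$ such that the following holds for $T=1$, $n=km+1$, $N=m^C$ and $m\to\infty$. With hard attention, $k$ layers and one head suffice at width $O(\log n)$. With fewer than $k$ layers and at most $H$ heads per layer, accuracy $\theta$ requires width $\Omega(n\log n)$.*

## 6 Generated tokens replace layers, but a few filler tokens do not

Now let the model generate $G$ intermediate tokens before it answers. Each is an arbitrary function of the preceding position's last state, so continuous thoughts are included. Let $n$ count these positions too, and let $\Delta_G$ be $\Delta$ with $T+G$ in place of $T$.

**Theorem 6.1.** *Fix an architecture as in Section 3.2 and $G\ge0$ with $\Lambda:=L(G+1)\le k$. With probability at least $1-1/N$ over the facts, every transformer with this architecture that generates $G$ intermediate tokens satisfies*
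$$\text{accuracy}\ \le\ \frac{(T+G)Lw}{\bigl(\Lambda+m(k-\Lambda)\bigr)\log|\mathcal R|}+\frac{26\,\Delta_G}{\log|\mathcal R|}.$$

**Corollary 6.2.** *Fix $k,L,H,p$, the prompt template with $T=1$, and $m>2k$. Use $p$-bit attention weights and let $N\to\infty$.*

1. *If $w\le\frac{m}{2k}\log N$ and $G<\lceil k/L\rceil-1$, the accuracy is at most $\frac12+o(1)$.*
2. *If the architecture can select, one head with $w=\log N+O(1)$ and $G=\lceil k/L\rceil-1$ answers all questions.*

Filler tokens (Pfau et al., 2024) increase $T$ but leave $\Lambda$ unchanged. Consider $L=k-1$ and $w=(1+o(1))\log N$, with $N\to\infty$. One generated token makes the task solvable. Without it, Corollary 4.3 shows that perfect accuracy needs $T\ge1+m/(k-1)$. The required number of fillers is therefore unbounded as $m$ grows.

## 7 Conclusion

For entity-last questions over a sufficiently large random knowledge base, query-dependent attention does not remove the need for linear depth. A model with $L$ layers must move about $L+m(k-L)$ tokens' worth of information to the end of the prompt, just as if it read the raw tokens. When relation names are long and the model is narrow, this forces one layer for every hop. A generated token supplies $L$ further hops.

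## 8 Limitations

The bound is informative only when $\log|\mathcal R|$ is well above $\Delta$. For dense softmax attention this means a vocabulary exponential in the prompt length, and the relevant models have head dimension larger than the prompt length. The bound is vacuous at the sizes used in the experiments of Yao et al. It also leaves open the case of two relations and about $k$ entities, which their restricted theorem covers.

The proof needs causal masking and the entity after the relations. The hard knowledge bases are random, and we give no explicit one. The results concern expressiveness and say nothing about the amount of training data needed.

## A Details for theoretical results

### A.1 A game with a referee

Alice holds $x$ and Bob holds $e$. Each round $\ell=1,\dots,\Lambda$ has three steps.

1. Alice sends a string $K_\ell(x)$ to the referee. Bob sends a string $Q_\ell(e,\pi_{<\ell},y_{<\ell})$ to the referee.
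2. The referee announces $\pi_\ell=\Phi_\ell(K_\ell,Q_\ell)\in\Pi_\ell$.
3. Alice announces a reply $y_\ell=Y_\ell(x,\pi_{\le\ell})\in\mathcal Y_\ell$.

Finally, Bob outputs $g(e,\pi,y)\in\mathcal E_k$.

The strings have fixed lengths, totalling at most $\kappa$ bits for each player. We require $\prod_\ell|\Pi_\ell|\le2^B$ and $\prod_\ell|\mathcal Y_\ell|\le2^W$. The referee $\Phi$ is fixed before the facts are drawn. The *strategy* $(K,Q,Y,g)$ may depend on the facts. Its functions are defined on all arguments, including those that occur in no run.

**Theorem A.1.** *Let $\Lambda\le k$, $M=\Lambda+m(k-\Lambda)$, and*
$$D\ge\max\{16,\ 2^B,\ \kappa,\ \Lambda,\ (4m\log N)^k\}.$$
*For each referee, with probability at least $1-1/N$ over the facts, every strategy has*
$$\text{accuracy}\le\frac{W}{M\log|\mathcal R|}+\frac{26\log D}{\log|\mathcal R|}.$$

**Proof of Theorems 4.1 and 6.1 from Theorem A.1.** Theorem 4.1 is the case $G=0$ of Theorem 6.1. By causality, Alice can compute all prefix states in all layers. Bob maintains the states of the other positions. The first $L$ rounds simulate the layers at the $T$ suffix positions, and each generated position takes $L$ more rounds.

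In each round, Alice sends the prefix keys of the current layer. Bob sends the queries of the positions being simulated and the keys of all his positions so far. The referee applies the attention rule and announces the patterns. For each head and simulated position, Alice announces the accumulated sum at the end of the prefix, which has $dp$ bits. Bob knows the remaining weights and values, so he finishes the sums and updates his states.

This gives
$$\Lambda=L(G+1),\qquad W=(T+G)Lw,\qquad B=(T+G)LHb,\qquad \kappa=2\Lambda H\,ndp .$$
Since $2\Lambda H\le2^{\Lambda H}\le2^B$ and $n\ge2$, we may take $D=2^{\Delta_G}$. ∎

We now prove Theorem A.1. It is trivial unless $|\mathcal R|\ge D^{26}$, so assume $N\ge|\mathcal R|\ge D^{26}$. From $D\ge(4m\log N)^k$ we get
$$4km\log N\le D,\qquad k^2m\le D.$$
Set
$$\varepsilon=D^{-5},\qquad t=\lceil D^{13}\rceil,\qquad \eta=D^{-19}.$$
Then $t\le N$, $D/N\le\varepsilon$, $1/|\mathcal R|\le\eta$ and $tkm\eta\le\varepsilon$.

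### A.2 Properties of random facts

For a set $I$ of slots, write $I(j)=I\cap(\{j\}\times[m])$. Given $x$ and $z\in\mathcal E_i$, follow the path from $e_i=z$, obtaining slots $u_{i+1},\dots,u_k$. For $1\le i<j\le k$, define
$$\psi^{i,j}_{x,I}(z)=\mathbf 1[u_{i+1},\dots,u_{j-1}\in I]\cdot\Bigl(\mathbf 1[u_j\in I]-\frac{|I(j)|}{m}\Bigr).$$
This measures whether a path that has stayed in $I$ hits $I$ again more often than chance. It depends only on the facts of hops after $i$.

Next we describe the limited information that a strategy passes to the referee. The definitions do not refer to any strategy, so we can take a union bound over them.

A *test* consists of:

- a hop $i\in[k]$ and a target $j\in\{i+1,\dots,k\}\cup\{*\}$;
- a round $\ell\in[\Lambda]$ and announcements $\pi_1,\dots,\pi_\ell$;
- for every $e\in\mathcal E_0$, strings $Q_{e,1},\dots,Q_{e,\ell}$ of Bob's lengths and a guess $g_e\in\mathcal E_k$.

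A *labelled prefix* $\hat x=(x,K,I,J)$ consists of an array $x$, strings $K_1,\dots,K_\ell$ of Alice's lengths, and two sets of slots. Using the path of $(x,e)$, define the value of the test as
$$\chi(\hat x,e)=\mathbf 1\bigl[\Phi_h(K_h,Q_{e,h})=\pi_h\ \ \forall h\le\ell\bigr]\cdot\mathbf 1\bigl[u_1,\dots,u_{i-1}\in I,\ u_i\in J\setminus I\bigr]\cdot\psi(e_i).$$
Here $\psi=\psi^{i,j}_{x,J}$ if $j\ne*$. If $j=*$, then $\psi(z)$ indicates that the path from $z$ under $x$ ends at $g_e$. In both cases $|\chi|\le1$.

Labelled prefixes $\hat x^1,\dots,\hat x^t$ are *separated* if $x^s_u\ne x^{s'}_u$ whenever $s\ne s'$ and $u\notin I^s\cup I^{s'}$.

**Lemma A.2.** *With probability at least $1-1/N$, all of the following hold.*

1. *For every $j$ and $r$, each entity of $\mathcal E_j$ has at most $4\log N$ preimages in $\mathcal E_{j-1}$ under $r$.*
2. *For all $x$, $I$ and $i<j$, we have $\sum_{z\in\mathcal E_i}\psi^{i,j}_{x,I}(z)\le\varepsilon N$.*
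3. *For every test and all separated $\hat x^1,\dots,\hat x^t$, we have $\sum_{s\le t}\sum_{e\in\mathcal E_0}\chi(\hat x^s,e)\le2\varepsilon tN$.*

*Proof.* We use Hoeffding's inequality in the following form. If the $\xi_f$ are independent, $|\xi_f|\le c_f\le D$ and $\sum_f c_f\le U$, then
$$\Pr\Bigl[\sum_f(\xi_f-\mathbb E\xi_f)>\varepsilon U\Bigr]\le\exp\Bigl(-\frac{\varepsilon^2U}{2D}\Bigr).\tag{2}$$

*Part 1.* Let $h=\lfloor4\log N\rfloor+1$. A given entity has at least $h$ preimages under a given relation with probability at most $\binom NhN^{-h}\le1/h!\le N^{-4}$. So part 1 fails with probability at most $k/N^2$.

For fixed $x$, a hop uses at most $m$ relations. Hence, if part 1 holds for some consecutive hops, their composition under $x$ has at most $(4m\log N)^k\le D$ preimages of any entity.

*Part 2.* If $j=i+1$, the sum is zero because the types are balanced. Otherwise, condition on the facts of all hops except $j-1$, and suppose they satisfy part 1. This fixes $e_{j-2}$ and $u_{i+1},\dots,u_{j-1}$ for every starting point $z$.

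Group the starting points by $e_{j-2}$. Each group has at most $D$ members, and different groups use different facts of hop $j-1$. Each group's contribution has mean zero, since $e_{j-1}$ has a uniform type. By (2), the inequality fails with probability at most $\exp(-N/(2D^{11}))$.

There are at most $N^{km}2^{km}k^2\le2^D$ choices of $(x,I,i,j)$. So the probability that part 1 holds and part 2 fails is at most $2^D\exp(-N/(2D^{11}))\le\exp(-\sqrt N)$.

*Part 3.* Fix a test and a separated family. Condition on the facts of all hops except $i$. Suppose that these hops satisfy part 1, and that part 2 holds for this value of $i$. Both conditions depend only on the conditioned facts.

For every pair $(s,e)$, the conditioning determines $e_{i-1}$, both indicators in $\chi$, and the function $\psi$. Call the pair *active* if both indicators equal 1. An active pair contributes $\psi(e_i)$, where $e_i$ is the fact with subject $e_{i-1}$ and relation $x^s_{u_i}$.

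This fact is uniform on $\mathcal E_i$, so the contribution has mean at most $\varepsilon$. For $j\ne*$ this is part 2. For $j=*$ it holds because at most $D\le\varepsilon N$ entities of $\mathcal E_i$ lead to $g_e$.

Suppose that active pairs $(s,e)$ and $(s',e')$ use the same fact. They then have the same $e_{i-1}$, and hence the same slot $u_i$. This slot lies outside $I^s\cup I^{s'}$, and $x^s_{u_i}=x^{s'}_{u_i}$. Separation forces $s=s'$. By the preimage bound for the hops before $i$, each fact is therefore used by at most $D$ active pairs.

Group the contributions by fact and apply (2) with $U=tN$. The sum exceeds $2\varepsilon tN$ with probability at most
$$\exp\bigl(-\varepsilon^2tN/(2D)\bigr)\le\exp(-D^2N/2)\le\exp(-8DN).$$

It remains to count the choices.

- The tuple $(i,j,\ell,\pi)$ has at most $k^2\Lambda2^B\le D^3\le2^D$ values.
- The data for one entity have at most $2^\kappa N\le2^{2D}$ values.
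- A labelled prefix has at most $N^{km}2^\kappa4^{km}\le2^{2D}$ values.

The total is at most $2^{D+2DN+2Dt}\le2^{5DN}$. So the probability that parts 1 and 2 hold and part 3 fails is at most $\exp(-3DN)$.

Each of the three failure probabilities is below $1/(3N)$. ∎

From now on, fix facts satisfying Lemma A.2 and an arbitrary strategy. All remaining probabilities are over uniform $(x,e)$.

### A.3 Exposed slots

For any sequence $\pi$ of announcements, define the *cell* of $x$ at time $\ell$ by
$$C_\ell(x,\pi)=\{x':Y_h(x',\pi_{\le h})=Y_h(x,\pi_{\le h})\text{ for all }h\le\ell\}.$$
For fixed $\pi$ and $\ell$, the cells partition all arrays. We do not condition on $\pi$ actually being announced.

Let $I_\ell(x,\pi)$ be the set of slots $u$ such that, for some $0\le h\le\ell$, more than an $\eta$ fraction of the arrays $x'\in C_h(x,\pi)$ have $x'_u=x_u$. These are the *exposed* slots. The set depends only on $x$ and $\pi_{\le\ell}$, and it increases with $\ell$. It is empty at time 0, because $1/|\mathcal R|\le\eta$.

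Write $I_\ell$ for this set when $\pi$ is the sequence announced in the run on $(x,e)$. Put $a=\log|\mathcal R|$ and $\lambda=\log D$, so that $a\ge26\lambda$.

**Lemma A.3.** $\displaystyle\mathbb E|I_\Lambda|\le\frac{W+4\lambda}{a-21\lambda}+D^{-2}$.

*Proof.* Suppose $|I_\Lambda(x,\pi)|\ge s$ for some $\pi$. We can then describe $x$ as follows. Give $\pi$ and Alice's replies to it, which determine all the cells $C_h(x,\pi)$. Name $s$ exposed slots. For each, give a time $h\in[\Lambda]$ at which its value has frequency above $\eta$, and the rank of this value among the at most $1/\eta$ such values. Finally, list the other $km-s$ tokens.

The fraction of such arrays is therefore at most
$$2^{B+W}\Bigl(\frac{km\Lambda}{\eta|\mathcal R|}\Bigr)^s\le2^{\lambda+W-s(a-21\lambda)}.$$
For $s=\lceil(W+4\lambda)/(a-21\lambda)\rceil$, this is at most $D^{-3}$. Hence $\mathbb E|I_\Lambda|\le s-1+kmD^{-3}$, which gives the claim. ∎

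The next lemma shows that the players cannot anticipate the path beyond an unexposed slot.

**Lemma A.4.**

*(a) For $1\le i<j\le k$ and $\ell\in[\Lambda]$,*
$$\mathbb E\Bigl[\mathbf 1\bigl[u_1,\dots,u_{i-1}\in I_{\ell-1},\ u_i\in I_\ell\setminus I_{\ell-1}\bigr]\,\psi^{i,j}_{x,I_\ell}(e_i)\Bigr]\le3\varepsilon D.$$

*(b) For $i\in[k]$,*
$$\Pr\bigl[u_1,\dots,u_{i-1}\in I_\Lambda,\ u_i\notin I_\Lambda,\text{ and Bob is correct}\bigr]\le3\varepsilon D.$$

*Proof.* (a) Fix $\pi_{\le\ell}$ and one of its cells $C$ at time $\ell-1$. The replies $y_{<\ell}$ are constant on $C$. Form the test with parameters $(i,j,\ell,\pi_{\le\ell})$, strings $Q_{e,h}=Q_h(e,\pi_{<h},y_{<h})$ and arbitrary guesses. Label each $x\in C$ as
$$\hat x=\bigl(x,\ K_{\le\ell}(x),\ I_{\ell-1}(x,\pi),\ I_\ell(x,\pi)\bigr).$$

By induction on the round, the first indicator in $\chi(\hat x,e)$ equals 1 exactly when the run on $(x,e)$ announces $\pi_{\le\ell}$. Thus, for $x\in C$, the value $\chi(\hat x,e)$ is the random variable in (a) multiplied by the indicator of that event.

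Call $x\in C$ *bad* if $\sum_e\chi(\hat x,e)>2\varepsilon N$. Suppose that more than an $\varepsilon$ fraction of $C$ is bad. Pick a bad $x$, and delete every array of $C$ that agrees with it on some slot outside $I_{\ell-1}(x,\pi)$. By the definition of exposure, this deletes at most $km\eta|C|$ arrays. Since $tkm\eta\le\varepsilon$, we can make $t$ such picks in succession, each from the surviving bad arrays. The chosen labelled prefixes are separated and all bad, contradicting Lemma A.2(3).

So the mean of $\chi$ over $C\times\mathcal E_0$ is at most $2\varepsilon+\varepsilon$. Average over the cells, weighted by size, and sum over the at most $2^B\le D$ choices of $\pi_{\le\ell}$. This proves (a).

(b) Take $\ell=\Lambda$ and $j=*$. Fix $\pi$ and a cell $C$ at time $\Lambda$, so that all replies $y$ are constant on $C$. Define the strings $Q_{e,h}$ as above and set $g_e=g(e,\pi,y)$. Label $x\in C$ with $K(x)$, with $I=I_\Lambda(x,\pi)$, and with $J$ the set of all slots.

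Now $\chi$ indicates that $\pi$ is announced and the event in (b) occurs. Each token of $x$ outside $I$ has frequency at most $\eta$ in its slot within $C$. The same deletion and averaging arguments apply. ∎

### A.4 Proof of Theorem A.1

Let $\tau_j$ be the first time $\ell$ with $u_j\in I_\ell$, or $\infty$ if there is none. Let $\sigma_j=\max(\tau_1,\dots,\tau_j)$ and $\sigma_0=0$. Call hop $j$

- *early* if $\tau_j\le\sigma_{j-1}<\infty$;
- *late* if $\sigma_{j-1}<\tau_j<\infty$.

If $\sigma_k<\infty$, every hop is early or late. Each late hop strictly increases $\sigma$, so at most $\Lambda$ hops are late. As $m\ge1$, it follows that
$$M\cdot\mathbf 1[\sigma_k<\infty]\ \le\ \sum_{j=1}^k\bigl(m\,\mathbf 1[j\text{ early}]+\mathbf 1[j\text{ late}]\bigr).\tag{3}$$

Define $Z_j=0$ if $\sigma_{j-1}=\infty$, and otherwise
$$Z_j=\mathbf 1[u_j\in I_{\sigma_{j-1}}]-\frac{|I_{\sigma_{j-1}}(j)|}{m}.$$
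When $\sigma_{j-1}<\infty$, we have $m\,\mathbf 1[j\text{ early}]=mZ_j+|I_{\sigma_{j-1}}(j)|$. If $j$ is late, then $u_j$ belongs to $I_\Lambda(j)$ but not to $I_{\sigma_{j-1}}(j)$. So in every case,
$$m\,\mathbf 1[j\text{ early}]+\mathbf 1[j\text{ late}]\ \le\ mZ_j+|I_\Lambda(j)|.\tag{4}$$

We have $Z_1=0$. For $j\ge2$ and $\ell\in[\Lambda]$, split the event $\sigma_{j-1}=\ell$ according to the first hop $i<j$ with $\tau_i=\ell$. The resulting disjoint events are
$$u_1,\dots,u_{i-1}\in I_{\ell-1},\qquad u_i\in I_\ell\setminus I_{\ell-1},\qquad u_{i+1},\dots,u_{j-1}\in I_\ell .$$
Hence $Z_j$ is exactly the sum, over $i<j$ and $\ell\in[\Lambda]$, of the random variables in Lemma A.4(a). Therefore $\mathbb EZ_j\le3\varepsilon Dk\Lambda$. Combining this with (3) and (4) gives
$$M\Pr[\sigma_k<\infty]\ \le\ \mathbb E|I_\Lambda|+3\varepsilon D\,k^2m\,\Lambda\ \le\ \mathbb E|I_\Lambda|+3D^{-2}.$$

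If $\sigma_k=\infty$, the path has a first slot that is never exposed. By Lemma A.4(b) and $M\le km$,
$$M\Pr[\sigma_k=\infty\text{ and Bob is correct}]\ \le\ 3\varepsilon D\,k^2m\ \le\ 3D^{-2}.$$

Let $A$ be the accuracy. Adding the last two bounds and applying Lemma A.3,
$$MA\le\frac{W+4\lambda}{a-21\lambda}+7D^{-2}.$$
Multiply by $a-21\lambda>0$. Using $A\le1$, $M\ge1$ and $7a/D^2\le\lambda$, we obtain
$$aMA\le W+21\lambda M+5\lambda\le W+26\lambda M .$$
Dividing by $aM$ proves the theorem. ∎

### A.5 The construction and the corollaries

**Proof of Theorem 4.2.** Give each position a distinct key in $\{\pm1\}^{\lceil\log n\rceil}$, padded with zeros. Give each relation token a value in $\mathbb F^d$ that identifies it. A query equal to $\beta$ times the key of a position scores at least $2\beta$ higher there than elsewhere. The head then copies that position's value exactly.

Prefix states never change. The last position stores the current entity, initially $e_0$. When it stores $e_{j-1}$, one head copies slot $u_j$. The other $m(c-1)$ heads copy all slots of hops $j+1,\dots,j+c-1$, omitting any beyond $k$. The update looks up the corresponding facts in order and stores $e_{\min(j+c-1,\,k)}$. After $\lceil k/c\rceil$ layers it stores $e_k$. ∎

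Rounded softmax can select, as claimed in Section 4. With $f$ fractional bits, take $\beta=\lceil\log n\rceil+f+1$. The other positions have total weight at most $n\exp(-2\beta)<2^{-f-1}$. Rounding to the nearest number therefore gives weights 1 and 0.

In the proofs below we may assume $dp\le km\log N$, since otherwise the asserted lower bounds on width already hold.

**Proof of Corollary 4.3.** With $b=np$ we have $\Delta=O(\log\log N)$. Rearranging (1) gives the lower bound. Theorem 4.2 with $c=k/L$ has $dp=\log N+O(1)$ and $H=1+m(k/L-1)$. ∎

**Proof of Corollary 5.1.** Part 1 is Theorem 4.2 with $c=1$. For part 2, $TLHb\le kn\cdot Hp\le n^3$, and the other terms of $\Delta$ are $O(n\log n)$. So $\Delta=o(\log N)$, and (1) gives the first inequality. The second follows from $m(k-L)/L\ge m/k$. ∎

**Proof of Corollary 5.2.** The upper bound is Theorem 4.2 with $c=1$ and $p=2$. For the lower bound take $b=\log n$, so that $\Delta\le(kH+k+2+o(1))\log m$. With $C=\lceil60(kH+k+2)/\theta\rceil$, the last term of (1) is eventually at most $\theta/2$. Hence $w\ge\frac{\theta m}{2k}\log N=\Omega(n\log n)$. ∎

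**Proof of Corollary 6.2.** In part 1, $\Lambda=L(G+1)<k$. The first term in Theorem 6.1 is at most $kw/(m\log N)\le\frac12$, and the second tends to zero. For part 2, use the construction of Theorem 4.2 with $c=1$. After every $L$ hops, emit the current entity as a token, and continue from it at the next position. An entity in $\mathcal E_k$ is left unchanged. ∎

### A.6 Discussion

**Exact attention weights.** The lower bound does not rely on rounding the weights. Suppose that the weights and the weighted sum are exact real numbers, and only the head output is rounded to $\mathbb F^d$, coordinatewise and monotonically. Then Theorem 4.1 holds with $w$ and $b$ replaced by
$$w'=H(d+T)\bigl(p(T+1)+3\bigr),\qquad b'=n\bigl(p(T+1)+\log d+2\bigr).$$
For fixed $T$, we have $w'=O(w)$.

To prove this, fix a layer, head and suffix position. Let $\mathbf s\in\mathbb R^d$ be the exact prefix sum, and let $\gamma\in\mathbb R^T$ be the suffix weights, padded with zeros. Define the *response* to be the function
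$$(c,v)\mapsto\operatorname{round}(s_c+\langle\gamma,v\rangle)\qquad\text{on }[d]\times\mathbb F^T .$$
Bob can compute the head output from the response and his own values.

Rounding has fewer than $2^p$ thresholds. So the response is determined by the signs of at most $P=d\,2^{p(T+1)}$ affine functions of $(\mathbf s,\gamma)$. We use the standard bound that $P$ affine functions on $\mathbb R^r$ have at most $\sum_{i\le r}2^i\binom Pi$ sign vectors in $\{-,0,+\}^P$. This sum is at most $(4P)^r$, and at most $(8P/r)^r$ when $P\ge r$.

Taking $r=d+T$, there are at most $2^{w'/H}$ responses in total. Once the prefix values are fixed, the same functions are affine in the at most $n$ attention weights. So at most $2^{b'}$ responses are possible for those values.

Alice now sends both keys and values to the referee, which fits within the same $\kappa$. The referee announces the rank of the response among those possible for her values, and Alice announces the response itself. Theorem A.1 applies to this game and gives the claim.

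**Some condition on the vocabulary is necessary.** Suppose $m=N$ and the hops are listed from last to first. Each slot then belongs to a single entity, so its position can apply its relation before $e$ appears. In every layer, each position can select the slot of its current entity and copy the entity stored there. This pointer doubling (compare Sanford et al., 2024) answers all questions with $\lceil\log(k+1)\rceil$ layers and one hard-attention head of width $O(\log N+\log k)$. The last term of (1) therefore cannot simply be dropped.

**Smaller vocabularies.** Our proof lets Alice encode the prefix arbitrarily, and a hard-attention head acts as a probe into that encoding. Keeping this freedom while allowing $\omega(\log N)$ such probes would give a static cell-probe lower bound that is superlogarithmic in the number of queries. This is beyond the range of cell sampling (Larsen, 2012). We expect that a linear depth bound for small vocabularies, if it holds, will have to use the limited computation available to the prefix.
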